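\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Prob}{\mathbb P}
\newcommand{\Ex}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pdet}{\Pi_{\mathrm{det}}}
\newcommand{\Prand}{\Pi_{\mathrm{rand}}}
\newcommand{\Plan}{\operatorname{Plan}}

\title{\bf The Complexity of Exact Planning\\ with Smoothed Quantile Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A quantile of the return of a Markov decision process (MDP) can be stabilized by averaging nearby quantiles against a kernel. Alipour-Vaezi, Zhong and Khodadadian use a box kernel, plan by enumerating return laws, and prove that exact planning is PP-hard. We determine the complexity of finite-horizon planning for every fixed piecewise-polynomial weighting of quantiles. Over deterministic policies there are three cases. The mean is in P. Every other piecewise-affine weight, including the buffered quantile, is PSPACE-complete. Every remaining weight, including the triangular and Epanechnikov kernels and the mean--Gini criterion, is NEXP-complete. Over randomized policies, the last case splits by the sign of the curvature into an EXP-complete case and an NEXP-complete case. All lower bounds hold with four states and two actions. Thus a fully observed single-agent MDP can be as hard as a decentralized partially observed one, and a polynomial-time exact planner is ruled out without any complexity assumption. Finally, for rewards in $\{0,1\}$, where the point quantile can be optimized in polynomial time, we prove that every fixed buffer $\beta<\tau$ makes planning over deterministic policies PSPACE-complete.
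\end{abstract}

\section{Introduction}

Risk-sensitive reinforcement learning (RL) judges a policy by the distribution of its return. A common criterion is the quantile $Q_\tau(X)=\inf\{x:\Prob(X\le x)\ge\tau\}$, for which dynamic programming is available after one scalar is added to the state \cite{li}. A quantile can jump when the model changes slightly, which is an obstacle to learning. Alipour-Vaezi, Zhong and Khodadadian \cite{azk} therefore replace it by the \emph{lower-buffered quantile} $Q_\tau^\beta$, the average of $Q_u$ over $u\in[\tau-\beta,\tau]$. This is one member of the family $\int Q_u\,dw(u)$, which also contains smoother kernels, Conditional Value-at-Risk (CVaR), and all spectral risk measures.

The learning algorithm of \cite{azk} calls an exact planner, EVI--BQ, in each episode. That planner stores every achievable return law, and the number of such laws can be doubly exponential in the horizon. For example, $n$ fair coins worth $2^{-1},\dots,2^{-n}$, followed by a choice between $0$ and $2^{-n-1}$, produce $2^{2^n}$ laws. The lower bound proved in \cite{azk} is PP-hardness. It comes from evaluating a single policy, and it is the same with and without the buffer. It therefore leaves open whether smoothing makes planning harder, whether the kernel matters, and whether a planner has to work with whole return laws.

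We answer these questions. Smoothing does make planning harder, and the complexity is decided by the curvature of $w$. For the box kernel, a constant number of scalars can replace the return law. For any piecewise-polynomial kernel that is not a step function, no exponential-time method finds the best deterministic policy unless $\mathrm{EXP}=\mathrm{NEXP}$.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A complete classification.} For every piecewise-polynomial weight, and for both deterministic and randomized policies, planning is in P or is complete for PSPACE, EXP or NEXP (Theorem~\ref{thm:main}).
\item \textbf{Unconditional intractability.} No weight with a curved piece admits a polynomial-time exact planner, even with four states and two actions (Corollary~\ref{cor:uncond}). The hardness extends to non-polynomial kernels such as the Gaussian (Corollary~\ref{cor:smooth}).
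\item \textbf{The computational price of the buffer.} With rewards in $\{0,1\}$ and three states, buffering takes planning over deterministic policies from P to PSPACE-complete (Theorem~\ref{thm:unit}).
\item \textbf{An exact planner in polynomial space.} For buffered quantiles we give a recursion that stores no return laws (Proposition~\ref{prop:alg}). It also settles the complexity of the optimistic planning step of \cite{azk} (Corollary~\ref{cor:opt}).
\end{itemize}

\section{Related Work}

\subsection{Risk-Sensitive MDPs}
Weighted averages of quantiles go back to Yaari \cite{yaari}. Point quantiles \cite{li} and CVaR \cite{bo} can be optimized by adding one scalar to the state. For spectral risk measures, B\"auerle and Glauner \cite{bg} combine such an augmentation with an outer optimization over a function space. Hau et al.\ \cite{hau} show that some popular risk-level decompositions are inexact, and Marthe et al.\ \cite{marthe} delimit the criteria that distributional dynamic programming can optimize. Mirzanejad et al.\ \cite{mirz} apply dynamic programming to a surrogate of a rank-dependent objective. The negative results in this literature concern particular recursions, whereas ours apply to all algorithms.

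\subsection{Complexity of Planning}
The closest results are those of \cite{azk} and of Haase and Kiefer \cite{hk}. The latter prove that optimizing the probability of meeting a budget in an acyclic MDP is PSPACE-complete. This settles the point quantile, and we claim no novelty for that case. Like them, we start our PSPACE reductions from quantified subset sum \cite{travers}.

For curved weights, Jeantet and Spanjaard \cite{js} prove NP-hardness of rank-dependent utility in explicit decision trees. Brihaye et al.\ \cite{brihaye} give an exponential-time approximation algorithm for prospect-theoretic values, in a model whose outcomes are listed in the input. Mannor and Tsitsiklis \cite{mt} prove NP-hardness of mean--variance optimization. We use their observation that zero variance expresses a subset-sum condition. Deterministic policies for several objectives are also known to be NP-hard to find \cite{delgrange}.

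Bernstein et al.\ \cite{bernstein} prove that decentralized partially observed control is NEXP-complete, by questioning two agents separately about one exponentially large tiling. Our reduction adapts this idea to a single agent who observes everything. To our knowledge, no EXP or NEXP lower bound was known for the problem studied here.

\section{Preliminaries}\label{sec:prelim}

An MDP is a tuple $\mathcal M=(\mathcal S,\mathcal A,H,P,r)$ with an initial state $\bar s$, where $S=|\mathcal S|$ and $A=|\mathcal A|$. The input lists the probabilities $P_h(s'\mid s,a)$ and the deterministic rewards $r_h(s,a)\in[0,1]$ for each $h=0,\dots,H-1$, as rationals in binary. In particular, $H$ is at most the input length. The return is $G=\sum_h r_h(S_h,A_h)$. We write $\Pdet$ and $\Prand$ for the deterministic and the randomized history-dependent policies. The class used in \cite{azk} is $\Pdet$.

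\begin{definition}[Smoothed quantile objective]\label{def:weight}
A \emph{weight} is a nondecreasing function $w$ on $[0,1]$, with $w(0)=0$ and $w(1)=1$, of the following form. There are rationals $0=\tau_0<\dots<\tau_k=1$ and rational polynomials $p_1,\dots,p_k$ with $w=p_i$ on $I_i$, where $I_i=[\tau_{i-1},\tau_i)$ for $i<k$ and $I_k=[\tau_{k-1},1]$. We set $Q^w(X)=\int_0^1Q_u(X)\,dw(u)$, and we write $V^w(\pi)$ for $Q^w(G)$ under $\pi$.
\end{definition}

If $X$ takes values in $\{0,\dots,L\}$ and has CDF $F$, then $Q_u(X)=\sum_{z=0}^{L-1}\one\{F(z)<u\}$. Integrating gives
\begin{equation}\label{eq:choquet}
Q^w(X)=\sum_{z=0}^{L-1}\bigl(1-w(F(z))\bigr).
\end{equation}
Since $Q^w$ is positively homogeneous, we may rescale rewards to integers whenever convenient.

Apart from the mean, $w(u)=u$, each weight has exactly one of three types.
\begin{itemize}
\item \emph{Type I: every $p_i$ is affine.} Examples are the point quantile $w(u)=\one\{u\ge\tau\}$ and the buffered quantile $w(u)=\min\{1,[u-\tau+\beta]_+/\beta\}$, where $0<\beta\le\tau<1$. The case $\beta=\tau$ is CVaR.
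\item \emph{Type II: every $p_i$ is convex on $I_i$, and some $p_i$ is not affine.} Examples are $w(u)=u^2$ and a kernel $w'$ that rises linearly on $[\tau-\beta,\tau]$ and vanishes elsewhere.
\item \emph{Type III: some $p_i''$ is negative at an interior point of $I_i$.} Examples are the mean--Gini criterion $w(u)=2u-u^2$ and every continuous kernel $w'$ with $w'(1)=0$, such as a triangular or Epanechnikov kernel.
\end{itemize}

\begin{definition}[Planning problem]\label{def:plan}
For a fixed weight $w$ and policy class $\Pi$, the problem $\Plan(w,\Pi)$ takes $\mathcal M$ and a rational $c$, and asks whether some $\pi\in\Pi$ has $V^w(\pi)\ge c$.
\end{definition}

For $\Prand$ and Types II and III the optimum can be irrational. In these two cases only, the input also contains an integer $b$ in binary, and no-instances are promised to satisfy $V^w(\pi)\le c-2^{-b}$ for all $\pi$. Hardness of this version implies hardness of the exact version. All reductions are polynomial-time many-one reductions, and they respect the promise.

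\section{Exact Planning with Smoothed Quantiles}

We first give a planner for piecewise-affine weights and then state the classification. Proofs are in the Appendix.

\subsection{A Polynomial-Space Algorithm}\label{sec:alg}

Multiply the rewards and $c$ by a common denominator $D$ of the rewards. Then $G\in\{0,\dots,J\}$, where $J=HD$. A \emph{pattern} $\sigma$ is a sequence of integers $0=z_0\le z_1\le\dots\le z_k=J$. A CDF $F$ \emph{has pattern} $\sigma$ if $F(z)\in I_i$ whenever $z_{i-1}\le z<z_i$. By monotonicity, every CDF has exactly one pattern.

For each $i$ with $z_{i-1}<z_i$, define three features of the return:
\[
\phi_{i,1}=\one\{G\le z_{i-1}\},\qquad
\phi_{i,2}=\one\{G\le z_i-1\},\qquad
\phi_{i,3}=\bigl[z_i-\max\{G,z_{i-1}\}\bigr]_+ .
\]
For the other $i$, set these features to zero. For a piecewise-affine $w$, let $\mathcal K_\sigma$ be the set of $v\in\mathbb R^{3k}$ such that $v_{i,1},v_{i,2}\in I_i$ whenever $z_{i-1}<z_i$, and
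\begin{equation}\label{eq:K}
J-\sum_{i=1}^k\bigl(p_i(0)(z_i-z_{i-1})+p_i'(0)\,v_{i,3}\bigr)\ge c .
\end{equation}
Let $D'$ be a common denominator of the transition probabilities. Let $\Lambda$ be the set of vectors in $[0,J]^{3k}$ whose entries are multiples of $(D')^{-H}$.

Algorithm~\ref{alg} passes a promised value of $\Ex\phi(G)$ down the history tree. Promised values are a classical state variable in repeated games \cite{aps}. The point here is that $3k$ of them suffice, and $k\le3$ for the buffered quantile.

\begin{algorithm}[ht]
\caption{Exact planning for a piecewise-affine weight}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $\mathcal M$, $w$, $c$, and $\Pi\in\{\Pdet,\Prand\}$.
\State Set $j=1$ if $\Pi=\Pdet$, and $j=3k+1$ otherwise.
\For{each pattern $\sigma$ and each $(v^1,\dots,v^j)\in\Lambda^j$}
\If{$\operatorname{conv}\{v^1,\dots,v^j\}$ meets $\mathcal K_\sigma$ and \textsc{Attain}$(0,\bar s,0,v^i)$ holds for all $i$}
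\State \Return yes
\EndIf
\EndFor
\State \Return no
\Function{Attain}{$h,s,z,v$}
\State \textbf{if} $h=H$ \textbf{then return} whether $v=\phi(z)$
\For{each $a\in\mathcal A$ and each $(v_{s'})\in\Lambda^{\mathcal S}$ with $\sum_{s'}P_h(s'\mid s,a)v_{s'}=v$}
\State \textbf{if} \textsc{Attain}$(h+1,s',z+r_h(s,a),v_{s'})$ holds for all $s'$ \textbf{then return} true
\EndFor
\State \Return false
\EndFunction
\end{algorithmic}
\end{algorithm}

\begin{proposition}[Correctness of Algorithm~\ref{alg}]\label{prop:alg}
For piecewise-affine $w$, Algorithm~\ref{alg} decides $\Plan(w,\Pdet)$ and $\Plan(w,\Prand)$ in polynomial space. This remains true when $w$ is part of the input.
\end{proposition}

\subsection{Theoretical Properties}

\subsubsection{Classification of All Weights}

\begin{theorem}[Complexity of planning with smoothed quantiles]\label{thm:main}
For every fixed weight $w$, the complexity of planning is as follows.
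\begin{center}\upshape
\begin{tabular}{lll}
\toprule
Weight & $\Plan(w,\Pdet)$ & $\Plan(w,\Prand)$\\
\midrule
Mean & in P & in P\\
Type I & PSPACE-complete & PSPACE-complete\\
Type II & NEXP-complete & EXP-complete\\
Type III & NEXP-complete & NEXP-complete\\
\bottomrule
\end{tabular}
\end{center}
Every lower bound holds with $S=4$ and $A=2$. The PSPACE and NEXP lower bounds hold even if the optimal value is required only to polynomially many bits.
\end{theorem}

The classes EXP and NEXP are known to differ from P, so the last two rows have consequences that need no conjecture.

\begin{corollary}[Unconditional intractability]\label{cor:uncond}
Let $w$ be of Type II or III. There is $\gamma>0$ such that no algorithm solves $\Plan(w,\Pdet)$ or $\Plan(w,\Prand)$ in time $O(2^{n^\gamma})$ on inputs of length $n$. Moreover, unless $\mathrm{EXP}=\mathrm{NEXP}$, no NEXP-complete entry of Theorem~\ref{thm:main} can be solved in time polynomial in $n$ and in the number $(SA)^H$ of histories.
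\end{corollary}

The reduction uses $w$ only near one quantile level, so it does not depend on $w$ being polynomial.

\begin{corollary}[Non-polynomial kernels]\label{cor:smooth}
Let $w$ be a distribution function on $(0,1)$ that is $C^3$ near a rational $u_0\in(0,1)$, with $w''(u_0)\ne0$. Suppose that $w(u_0)$, $w'(u_0)$ and $w''(u_0)$ can be computed to $b$ bits in time polynomial in $b$. Then $\Plan(w,\Pdet)$ is NEXP-hard. If $w''(u_0)<0$, so is $\Plan(w,\Prand)$.
\end{corollary}

This covers truncated Gaussian kernels, exponential spectra and nonlinear power weights with rational parameters.

\subsubsection{The Price of the Buffer}

The instances in Theorem~\ref{thm:main} have exponentially many possible returns. For the point quantile this is the only source of difficulty, because small integer rewards make planning polynomial. The buffer introduces a second source.

\begin{theorem}[Rewards in $\{0,1\}$]\label{thm:unit}
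Restrict all rewards to $\{0,1\}$, and let $w$ be a fixed continuous weight.
\begin{enumerate}
\item If $w$ is not concave, then $\Plan(w,\Pdet)$ is PSPACE-complete. Hardness holds with $S=3$, $A=2$ and $G\in\{0,1,2\}$, and with polynomially many bits of precision.
\item If $w$ is concave, then $\Plan(w,\Pdet)$ is in NP.
\item If $w$ is of Type I, then $\Plan(w,\Prand)$ is in P.
\end{enumerate}
In particular, for all fixed rationals $0<\beta<\tau<1$, planning over $\Pdet$ is PSPACE-complete for $Q_\tau^\beta$, although it is in P for $Q_\tau$.
\end{theorem}

\subsubsection{The Optimistic Planning Step}

The algorithm of \cite{azk} also maximizes over a confidence set
\[
\mathcal C=\bigl\{P:\ \|P_h(\cdot\mid s,a)-\widehat P_h(\cdot\mid s,a)\|_1\le f_h(s,a)\ \text{ for all }h,s,a\bigr\}.
\]

\begin{corollary}[Optimistic buffered planning]\label{cor:opt}
Let the rewards, a kernel $\widehat P$, radii $f_h(s,a)>0$, and the numbers $\tau,\beta,c$ and $\eps>0$ be given in binary. It is PSPACE-complete to distinguish whether $\max_{P\in\mathcal C}\max_{\pi\in\Pdet}Q_\tau^\beta(G)$ is at least $c$ or at most $c-\eps$. Hardness holds for all fixed rationals $0<\beta<\tau<1$ with rewards in $\{0,1\}$.
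\end{corollary}

\section{Discussion}

\subsection{Proof Techniques}
Under expected utility, disjoint histories can be optimized separately. Under a curved weight, two histories interact when they end at nearly the same return, because both change the same term of \eqref{eq:choquet}. We use the return as the address of a memory slot in an exponentially long computation. Nature shows the controller one random step. The controller states what that step reads and writes, and its statements perturb the CDF at the corresponding addresses. The perturbations cancel to first order. The second-order term compares what was written in each slot with what was read from it. A concave piece favors pure statements, so randomization cannot help. A convex piece compares only their averages, which is why randomization lowers the complexity to EXP.

Theorem~\ref{thm:unit} uses a different device. There the probability of a history, rather than its reward, stores a running sum. A single survival probability then encodes the first two moments of that sum at two different scales.

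\subsection{Computational Aspects}
Consider a planner that performs backward induction over an augmented state of polynomially many bits, spends at most exponential time on each backup, and searches over polynomially many outer parameters of polynomial precision. It runs in exponential time. Unless $\mathrm{EXP}=\mathrm{NEXP}$, no such planner is exact for a weight of Type III, or over $\Pdet$ for a weight of Type II. In this sense the function-space search of \cite{bg} cannot be replaced by a small parametrization. Among piecewise-polynomial kernels, the step kernels, such as the box kernel of \cite{azk}, are the only ones that avoid this barrier over $\Pdet$.

\subsection{Limitations and Future Research}
Our results concern exact and high-precision planning. The gaps in the reductions are exponentially small, and doubly exponentially small for Type II over $\Prand$. They do not exclude useful coarse approximations. For curved weights over $\Prand$, our upper bounds use the tolerance $2^{-b}$, and we do not determine the complexity at zero tolerance. We also leave open whether Theorem~\ref{thm:main} holds with two states.

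\section*{Appendix}

We use the standard occupancy description of policies \cite{altman}. With integer rewards, let $o_h(s,z,a)$ be the probability of being in state $s$ at stage $h$ with accumulated reward $z$ and taking action $a$. As $\pi$ ranges over $\Prand$, these vectors fill a polytope $\mathcal O$ defined by nonnegativity and flow conservation. Its description has size polynomial in the input length and in $J$. Each vertex comes from a deterministic policy that depends only on $(h,s,z)$, and the return CDF is linear in $o$. In particular, the return laws of $\Prand$ are exactly the mixtures of the return laws of $\Pdet$.

To describe the hard instances, call an explicitly listed rational law on the nonnegative integers a \emph{lottery}. A \emph{program} is a list of instructions that are executed in order and add to a running total. There are two kinds.
\begin{itemize}
\item $\textsc{Choose}(\nu_1,\dots,\nu_j)$. The controller, who knows all earlier choices and outcomes, selects one lottery, and a draw from it is added.
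\item $\textsc{Exit}(\theta;\nu_1,\dots,\nu_j)$. With probability $\theta$, independent draws from all $j$ lotteries are added and the program halts. Otherwise nothing happens.
\end{itemize}
Lemma~\ref{lem:compile} turns any program into an MDP with four states and two actions.

Call a law \emph{simple} if it is an explicit mixture of laws of sums $KX+Y$, where $K$ is a positive integer, $X$ is uniform on an interval of nonnegative integers, and $Y$ is an independent lottery. An interval splits into logarithmically many blocks whose lengths are powers of two. The uniform law on such a block is a constant plus a sum of fair two-point lotteries. Hence polynomially many \textsc{Exit} instructions can, with any prescribed rational probability, add a draw from a simple law and halt.

\subsection*{Proof of Theorem~\ref{thm:main}}

\subsubsection*{Upper bounds}
The mean is handled by backward induction, and Type I by Proposition~\ref{prop:alg}. For any weight, $\Plan(w,\Pdet)$ is in NEXP: guess the action at each history, compute the return law exactly, and evaluate \eqref{eq:choquet}.

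Now consider $\Prand$, with rewards scaled to integers. For a pattern $\sigma$, let $\mathcal O_\sigma\subseteq\mathcal O$ be the set of points whose CDF has pattern $\sigma$. It is defined by weak and strict linear inequalities, so linear programming tests its emptiness in exponential time. If it is nonempty, its closure $\overline{\mathcal O}_\sigma$ is obtained by making all inequalities weak. On $\mathcal O_\sigma$ the objective equals the polynomial
\[
f_\sigma=J-\sum_{i=1}^k\ \sum_{z_{i-1}\le z<z_i}p_i(F(z)).
\]
Therefore $\sup_\pi V^w(\pi)$ is the maximum of $\max_{\overline{\mathcal O}_\sigma}f_\sigma$ over the at most $(J+1)^{k-1}$ patterns with $\mathcal O_\sigma\ne\emptyset$.

For Type II, $f_\sigma$ is concave on $\overline{\mathcal O}_\sigma$. Extending each $p_i$ by its tangents outside $I_i$ makes it concave and Lipschitz everywhere. The ellipsoid method maximizes such a function over a rational polytope to within $2^{-b-2}$, in time polynomial in $b$ and the description size \cite{gls}. This gives membership in EXP.

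For Type III, guess $\sigma$ with $\mathcal O_\sigma\neq\emptyset$ and a rational point of $\overline{\mathcal O}_\sigma$ at which $f_\sigma>c-2^{-b}$. A no-instance has no such point. A yes-instance has one of exponential bit length: write a maximizer as a convex combination of at most $\dim\mathcal O+1$ vertices, and round the coefficients. This gives membership in NEXP.

\subsubsection*{Lower bounds for Types II and III}

Fix a piece $p$ of $w$ and a rational $u_0$ in the interior of its interval, with $p''(u_0)>0$ for Type II and $p''(u_0)<0$ for Type III. Let $d\ge2$ be the degree of $p$. Put $\chi=-1$ for Type II and $\chi=+1$ for Type III.

We reduce from acceptance by a fixed \emph{cyclic machine}. Such a machine has a finite set $C=\{0,\dots,|C|-1\}$, used for both states and symbols, and a set of transitions $\Delta\subseteq C^4$. On an input $x\in C^n$, put $N=2^n$ and $M=N^2$. The machine starts in state $1$ on a circular tape holding $x0^{N-n}$. At step $i=0,\dots,M-1$ it scans cell $i\bmod N$. If it is in state $q$ and reads $\gamma$, it applies some $(q,\gamma,q',\gamma')\in\Delta$, which writes $\gamma'$ and changes the state to $q'$. It \emph{accepts} if some run of $M$ steps ends in state $0$ with an all-zero tape. It is \emph{deterministic} if each pair $(q,\gamma)$ has exactly one transition. By Lemma~\ref{lem:machine}, acceptance is NEXP-hard for one fixed machine and EXP-hard for one fixed deterministic machine.

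\paragraph{Step 1: slots.}
There are $E=2M+N+1$ slots, numbered from $0$. If step $i$ uses the transition $(q,\gamma,q',\gamma')$, we say that it
\begin{itemize}
\item reads $q$ from slot $i$ and reads $\gamma$ from slot $M+1+i$;
\item writes $q'$ to slot $i+1$ and writes $\gamma'$ to slot $M+N+1+i$.
\end{itemize}
In addition, the \emph{boundary} writes $1$ to slot $0$ and writes $x0^{N-n}$ to slots $M+1,\dots,M+N$. It reads $0$ from slot $M$ and from each of the slots $2M+1,\dots,2M+N$.

Every slot now has exactly one writer and one reader. A sequence $(t_0,\dots,t_{M-1})\in\Delta^M$ is an accepting run if and only if the writer and the reader agree in every slot.

\paragraph{Step 2: encoding a symbol.}
Let $K=(d+2)|C|$. For $\kappa\in C$, define $\psi_\kappa:\mathbb Z\to\mathbb Q$ by
\[
\psi_\kappa\bigl((d+2)\kappa+j\bigr)=(-1)^j\binom dj2^{-d-1}\quad(0\le j\le d),
\]
and $\psi_\kappa=0$ elsewhere. These functions have disjoint supports in $\{0,\dots,K-2\}$, have equal Euclidean norms, and satisfy $|\psi_\kappa|\le1/2$. Each is a $d$-th finite difference, so it is orthogonal to every polynomial of degree less than $d$. Let $\nu_\kappa^{\pm}$ be the lottery on $\{0,\dots,K-1\}$ with CDF
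\[
y\longmapsto\bigl(y+1\pm\psi_\kappa(y)\bigr)/K .
\]
The bounds on $\psi_\kappa$ show that this is a valid CDF. Writing $\kappa$ to slot $e$ is encoded by the total $Ke+Y$ with $Y\sim\nu^+_\kappa$. Reading $\kappa$ from slot $e$ is encoded by $Ke+Y$ with $Y\sim\nu_\kappa^\chi$.

\paragraph{Step 3: the program.}
Let $L=KE$. Choose a rational $\eta>0$, equal to a small constant times $1/E$, such that $[u_0,u_0+\eta]$ lies inside the piece and
\begin{equation}\label{eq:eta}
\bigl|p''(u)/p''(u_0)-1\bigr|\le\frac1{8E}\qquad\text{for }u\in[u_0,u_0+\eta].
\end{equation}
The program halts with total $0$ with probability $u_0$, and with total $L$ with probability $1-u_0-\eta$. For each of the $2N+2$ reads and writes of the boundary, it halts with the corresponding encoding with probability $\eta/(2E)$. These outcomes form a simple law, because all but $n+2$ of the boundary entries are zeros on two intervals of slots.

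With the remaining probability $4M\eta/(2E)$, the program adds fair lotteries on $\{0,2^jK\}$ for $j=0,\dots,2n-1$. The total is then $Ki$, with $i$ uniform on $\{0,\dots,M-1\}$. Finally the controller chooses a transition $(q,\gamma,q',\gamma')\in\Delta$. The lottery for this choice is the uniform mixture of
\[
\nu_q^\chi,\qquad K(M+1)+\nu_\gamma^\chi,\qquad K+\nu^+_{q'},\qquad K(M+N+1)+\nu^+_{\gamma'},
\]
where $m+\nu$ denotes $\nu$ shifted by $m$. Thus each of the $2E$ reads and writes is encoded with probability $\eta/(2E)$. The program has size polynomial in $n$.

A randomized controller amounts to a family of distributions $\pi_0,\dots,\pi_{M-1}$ on $\Delta$. A deterministic controller amounts to a sequence in $\Delta^M$. Let $\alpha_e$ and $\alpha_e'$ be the distributions of the symbols written to and read from slot $e$. Both are affine in $(\pi_i)_i$. For $z=Ke+y$ with $0\le e<E$ and $0\le y<K$, the CDF of the total is
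\[
F(z)=F_0(z)+\frac\eta L\,g(z),
\]
where
\[
F_0(z)=u_0+\frac{\eta(z+1)}L,\qquad
g(z)=\frac12\sum_{\kappa\in C}\bigl(\alpha_e(\kappa)+\chi\alpha'_e(\kappa)\bigr)\psi_\kappa(y).
\]
Both $F(z)$ and $F_0(z)$ lie in $[u_0,u_0+\eta]$.

\paragraph{Step 4: the value.}
By \eqref{eq:choquet} and Taylor's theorem, there are $\xi_z\in[u_0,u_0+\eta]$ such that the value of the controller is
\[
V=V_0-\frac\eta L\sum_{z=0}^{L-1}p'(F_0(z))\,g(z)-\frac{\eta^2}{2L^2}\sum_{z=0}^{L-1}p''(\xi_z)\,g(z)^2,
\]
where $V_0=L-\sum_{z=0}^{L-1}p(F_0(z))$. The number $V_0$ can be computed exactly in polynomial time from the formulas for power sums. The function $z\mapsto p'(F_0(z))$ is a polynomial of degree $d-1$, so the first sum vanishes. Since the $\psi_\kappa$ have disjoint supports,
\[
\sum_zg(z)^2=\frac{\|\psi_0\|_2^2}4\,\mathcal E,\qquad\text{where}\quad
\mathcal E=\sum_{e=0}^{E-1}\|\alpha_e+\chi\alpha'_e\|_2^2\in[0,4E].
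\]
Put $\lambda=\eta^2|p''(u_0)|\,\|\psi_0\|_2^2/(8L^2)$, which is $2^{-O(n)}$. By \eqref{eq:eta},
\begin{equation}\label{eq:value}
V=V_0+\chi\lambda\vartheta\mathcal E\qquad\text{for some $\vartheta$ with }|\vartheta-1|\le\frac1{8E}.
\end{equation}

\paragraph{Step 5: Type III, both policy classes.}
Here $\chi=+1$. For a deterministic controller, a slot contributes $4$ to $\mathcal E$ if its writer and reader agree, and $2$ otherwise. If the machine accepts, then $\mathcal E=4E$ is attained, and \eqref{eq:value} gives $V\ge V_0+\lambda(4E-\frac12)$.

If the machine does not accept, every deterministic controller has $\mathcal E\le4E-2$. The function $\mathcal E$ is convex in $(\pi_i)_i$, so its maximum over the product of simplices is attained at a vertex. The same bound therefore holds for randomized controllers, and $V\le V_0+\lambda(4E-\frac32)$. This proves NEXP-hardness for both classes, with gap $\lambda$.

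\paragraph{Step 6: Type II, deterministic policies.}
Here $\chi=-1$. A slot contributes $0$ if its writer and reader agree, and $2$ otherwise. If the machine accepts, $V=V_0$ is attained. Otherwise $\mathcal E\ge2$ and $V\le V_0-\lambda$ for every deterministic controller. This proves NEXP-hardness.

\paragraph{Step 7: Type II, randomized policies.}
Use the deterministic machine, and let $t_0^\star,\dots,t_{M-1}^\star$ be its unique run. If it accepts, $V=V_0$ is attained. Suppose that it does not. Fix a randomized controller, and put
\[
\zeta=\max_{e,\kappa}|\alpha_e(\kappa)-\alpha'_e(\kappa)|,\qquad
m_i=\max_{j\le i}\bigl(1-\pi_j(t^\star_j)\bigr),\qquad m_{-1}=0 .
\]
Each slot read at step $i$ is written by the boundary or by an earlier step. Its writer is therefore wrong with probability at most $m_{i-1}$, and its reader with probability at most $m_{i-1}+\zeta$. The only transition that reads both slots correctly is $t_i^\star$. Hence $m_i\le2(m_{i-1}+\zeta)$, and by induction $m_{M-1}\le(2^{M+1}-2)\zeta$.

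Since the run is not accepting, it writes a nonzero symbol to some slot $e$ read by the boundary. There $\alpha'_e(0)=1$ and $\alpha_e(0)\le m_{M-1}$, so $1\le m_{M-1}+\zeta\le2^{M+1}\zeta$. It follows that $\mathcal E\ge\zeta^2\ge4^{-M-1}$ and $V\le V_0-\lambda4^{-M-2}$. After the rescaling in Lemma~\ref{lem:compile}, the promise holds with some $b=O(M)$, which has $O(n)$ binary digits. This proves EXP-hardness.

\subsubsection*{Lower bound for Type I}

Since $w$ is not the identity, it has a breakpoint $u_0\in(0,1)$, with jump $j_0\ge0$ and one-sided slopes $s_-,s_+$, at which $j_0>0$ or $s_-\ne s_+$. Fix a rational $\eta>0$ such that $[u_0-\eta,u_0+\eta]\subset(0,1)$ contains no other breakpoint. On this interval,
\begin{equation}\label{eq:kink}
w(u)=w(u_0)+s_+(u-u_0)-\one\{u<u_0\}\bigl[j_0+(s_+-s_-)(u-u_0)\bigr].
\end{equation}
Take a subset-sum game from Lemma~\ref{lem:game}, with $m$ rounds, target $T$ and bound $R$. Let $m'$ be the number of the controller's rounds, and put $B=R+1$.

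\paragraph{Step 1: fixing two moments.}
Replace a round of nature with numbers $a_0,a_1$ by the fair lottery on $\{a_0,a_1\}$. Replace a round of the controller by a choice between
\[
\mu_x=\tfrac14\delta_{a_x}+\tfrac12\delta_{a_{1-x}+B}+\tfrac14\delta_{a_x+2B},\qquad x\in\{0,1\},
\]
where $\delta_a$ is the point mass at $a$. For a polynomial $f$ of degree at most two, $f(a)-2f(a+B)+f(a+2B)$ does not depend on $a$. Hence $\mu_0$ and $\mu_1$ have the same first two moments. Let $Z$ be the sum over all rounds, so that $0\le Z\le U:=3mB$. Each increment has constant conditional first and second moments. Thus $\Ex Z$ and $\Ex Z^2$ do not depend on the controller, and both can be computed in polynomial time.

The event $Z=T$ requires the atom $a_x$ in each of the controller's rounds. If the game is winning, a deterministic controller attains $\Prob(Z=T)=4^{-m'}$. Otherwise every deterministic controller has $\Prob(Z=T)\le4^{-m'}(1-2^{-m})$, and hence so does every randomized one. Let $\theta=4^{-m'}(1-2^{-m-1})$, which lies strictly between these values.

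\paragraph{Step 2: adding almost uniform noise.}
Put $K=U+3$, $L=U+K$ and $y_0=U-T$. Let $\psi$ be a function supported on $\{y_0,y_0+1\}$ with $|\psi|\le1/4$, to be chosen below. Let $Y$ be independent of $Z$, with values in $\{0,\dots,K-1\}$ and
\[
\Prob(Y\le y)=\bigl(y+1+\psi(y)\bigr)/K\qquad(-1\le y\le K-1).
\]
The law of $Y$ is uniform apart from three points, so it is simple. The CDF $\Phi$ of $Z+Y$ satisfies
\begin{equation}\label{eq:Phi}
K\Phi(z)=z+1-\Ex Z+\Ex\,\psi(z-Z)\qquad\text{for }z\in\{U-1,U,U+1\}.
\end{equation}
For a level $\ell\in(0,1)$, the program halts with total $0$ with probability $u_0-\eta\ell$, produces $Z+Y$ with probability $\eta$, and otherwise halts with total $L$. Its CDF is $u_0+\eta(\Phi(z)-\ell)$ for $0\le z<L$. The sum $\sum_{z=0}^{L-1}\Phi(z)=L-\Ex Z-\Ex Y$ does not depend on the controller. By \eqref{eq:choquet} and \eqref{eq:kink}, the value is
\begin{equation}\label{eq:typeI}
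V=V_0+\sum_{0\le z<L:\ \Phi(z)<\ell}\bigl[j_0+\eta(s_+-s_-)(\Phi(z)-\ell)\bigr],
\end{equation}
where $V_0$ is a constant computable in polynomial time.

\paragraph{Step 3: the case $s_-\ne s_+$.}
Let $\chi=\operatorname{sign}(s_+-s_-)$. Take $\psi(y_0)=\chi/4$, $\psi(y_0+1)=-\chi/4$, and $K\ell=U+\frac32-\Ex Z$. By \eqref{eq:Phi} and monotonicity, $\Phi(z)<\ell$ exactly when $z\le U$. Moreover,
\[
K\sum_{z=0}^U\Phi(z)=\Ex\sum_{y=0}^{U-Z}\bigl(y+1+\psi(y)\bigr)=\Ex\binom{U-Z+2}2+\frac\chi4\,\Prob(Z=T).
\]
The first term on the right is determined by $\Ex Z$ and $\Ex Z^2$. So \eqref{eq:typeI} becomes
\[
V=V_1+\frac{\eta\,|s_+-s_-|}{4K}\,\Prob(Z=T)
\]
for a constant $V_1$ computable in polynomial time.

\paragraph{Step 4: the case $s_-=s_+$ and $j_0>0$.}
Take $\psi(y_0)=-1/4$, $\psi(y_0+1)=0$, and $K\ell=U+1-\Ex Z-\theta/4$. By \eqref{eq:Phi}, we have $\Phi(U-1)<\ell<\Phi(U+1)$, and $\Phi(U)<\ell$ exactly when $\Prob(Z=T)>\theta$. So \eqref{eq:typeI} becomes
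\[
V=V_0+j_0\bigl(U+\one\{\Prob(Z=T)>\theta\}\bigr).
\]

In both cases, take as threshold the value at $\Prob(Z=T)=4^{-m'}$. A deterministic controller attains it if the game is winning. Otherwise every randomized controller falls short by at least a positive rational of polynomial bit length. Lemma~\ref{lem:compile} completes the proof. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:unit}}

\paragraph{Upper bounds.}
Now $J=H$. Run \textsc{Attain} with the $H$ features $\one\{G\le z\}$, $0\le z<H$, and the corresponding grid $\Lambda$. This lists all CDFs of deterministic policies in polynomial space, so $\Plan(w,\Pdet)$ is in PSPACE.

If $w$ is concave, \eqref{eq:choquet} is a convex function on $\mathcal O$ and is maximized at a vertex. The corresponding policy is a certificate of polynomial size, which proves Part~2. For Part~3, each of the at most $(H+1)^{k-1}$ patterns gives a polynomial-size system of linear inequalities on $\mathcal O$. Finally, $Q_\tau(G)\ge c$ is equivalent to $\Prob(G<c)<\tau$, and backward induction on $(h,s,z)$ minimizes this probability in polynomial time.

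\paragraph{Hardness.}
Let $w$ be continuous and not concave. We choose rationals $0<u_0<u_1<1$ and $s_0,s_1>0$ so that
\[
f(t)=w(u_0+t/s_0)+w(u_1-t/s_1)-w(u_0)-w(u_1)
\]
has a strict local minimum at $0$.

If $w''>0$ on some open interval inside a piece, then $w'>0$ there. Take $u_0<u_1$ in that interval and $s_i=w'(u_i)$. Then $f'(0)=0$ and $f''(0)>0$.

Otherwise all pieces are concave, so some breakpoint $u_0$ has one-sided slopes $0\le s_-<s_+$. Take $s_0=(s_-+s_+)/2$, take $u_1$ slightly larger than $u_0$, and put $s_1=w'(u_1)>0$. Then the left derivative of $f$ at $0$ is negative and the right derivative is positive.

In either case there are $j\in\{1,2\}$ and positive rationals $\eta,c_1,c_2$ such that, for $|t|\le\eta$,
\[
c_1|t|^j\le f(t)\le c_2|t|^j\qquad\text{and}\qquad0\le u_0+t/s_0\le u_1-t/s_1\le1 .
\]
Let $\mu_t$ be the law on $\{0,1,2\}$ whose CDF takes the values $u_0+t/s_0$, $u_1-t/s_1$ and $1$.

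Take the MDP of Lemma~\ref{lem:survive}, with an integer $\Gamma\ge2c_2/c_1$ and zero rewards, and append three stages. In the first, the next state $X\in\{0,1,2\}$ is drawn from $\mu_{\eta(1-\omega^\star)}$ if the process has survived, and from $\mu_{-\eta\omega^\star}$ if it has not. The other two stages keep the state and pay $\one\{X\ge1\}$ and $\one\{X=2\}$. Since $\mu_t$ is affine in $t$, the return has law $\mu_{\eta(\omega^\pi-\omega^\star)}$. By \eqref{eq:choquet},
\[
V^w(\pi)=V_0-f\bigl(\eta(\omega^\pi-\omega^\star)\bigr),\qquad V_0=2-w(u_0)-w(u_1).
\]
In a yes-instance, some deterministic policy has $V^w\ge V_0-c_2(\eta\delta/\Gamma)^j\ge V_0-\frac12c_1(\eta\delta)^j$. In a no-instance, every deterministic policy has $V^w\le V_0-c_1(\eta\delta)^j$. This proves Part~1.

For $\beta<\tau$, the slope of the buffered weight increases at $\tau-\beta$. That weight is therefore not concave, and Part~1 applies. \hfill$\square$

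\subsection*{Proof of Proposition~\ref{prop:alg}}
Fix $\sigma$, and let $v=\Ex\phi(G)$. When $z_{i-1}<z_i$, we have
\[
v_{i,1}=F(z_{i-1}),\qquad v_{i,2}=F(z_i-1),\qquad v_{i,3}=\sum_{z_{i-1}\le z<z_i}F(z).
\]
By monotonicity, $F$ has pattern $\sigma$ exactly when $v_{i,1},v_{i,2}\in I_i$ for all such $i$. In that case \eqref{eq:choquet} equals the left side of \eqref{eq:K}. So $V^w(\pi)\ge c$ if and only if $\Ex\phi(G)\in\mathcal K_\sigma$ for some $\sigma$.

A deterministic continuation policy consists of an action together with a separate continuation for each successor. Its conditional feature vectors lie in $\Lambda$. Backward induction shows that \textsc{Attain}$(h,s,z,v)$ is true exactly when some deterministic continuation from state $s$ at stage $h$, with accumulated reward $z$, gives $\Ex\phi(G)=v$. The feature vectors of $\Prand$ form the convex hull of those of $\Pdet$. By Carath\'eodory's theorem, each is a convex combination of $3k+1$ of them. This proves correctness.

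The recursion has depth $H$, and each level stores polynomially many bits. The intersection test is a polynomial-size system of weak and strict linear inequalities. Hence the algorithm uses polynomial space. \hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:uncond}}
By the time hierarchy theorem \cite{ab}, some language in EXP cannot be decided in time $O(2^n)$. By Theorem~\ref{thm:main}, it reduces to each of the two problems with output length at most $n^a$, for some constant $a$ and all large $n$. Take $\gamma=1/a$. For the second claim, $(SA)^H\le2^{\operatorname{poly}(n)}$, so such an algorithm would solve an NEXP-hard problem in exponential time. \hfill$\square$

\subsection*{Proof of Corollary~\ref{cor:smooth}}
Repeat Steps 1--6 of the reduction for Types II and III, with $d=2$ and with $p$ the quadratic Taylor polynomial of $w$ at $u_0$. The program does not involve the coefficients of $p$. Replacing $p$ by $w$ changes each value by $O(L\eta^3)$, whereas the gap is $\lambda=\Theta(\eta^2/L^2)$. If $\eta$ is a small enough constant times $L^{-3}$, the change is at most $\lambda/8$. By assumption, the midpoint of the gap can be computed to within $\lambda/8$ in polynomial time. Use this approximation as the threshold. \hfill$\square$

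\subsection*{Proof of Corollary~\ref{cor:opt}}
Suppose that the rows of two kernels differ by at most $\zeta$ in $\ell_1$. By coupling, the two return CDFs of any policy differ by at most $H\zeta$. The buffered weight is $1/\beta$-Lipschitz, so the two values differ by at most $H^2\zeta/\beta$.

For hardness, take an instance from Theorem~\ref{thm:unit} with gap $g$. Use its kernel as $\widehat P$, set all radii to $\beta g/(2H^2)$, and put $\eps=g/2$.

For membership, let $\zeta=\min\{1,\beta\eps/(2H^2)\}$. Move any $P\in\mathcal C$ a fraction $\zeta/4$ of the way toward $\widehat P$. Then round each row to a rational probability vector within $\ell_1$ distance $\frac\zeta4\min\{1,f_h(s,a)\}$. The result lies in $\mathcal C$, is within $\zeta$ of $P$ in each row, and can be taken to have polynomial bit length. Enumerate all kernels of that length in $\mathcal C$, and run Algorithm~\ref{alg} on each with threshold $c-\eps/2$. \hfill$\square$

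\subsection*{Technical Lemmas}

\begin{lemma}[Programs as four-state MDPs]\label{lem:compile}
From a program one can construct, in polynomial time, an integer $D\ge1$ and an MDP with $S=4$ and $A=2$ with the following property. The laws of $DG$ under deterministic policies are exactly the laws of the total under deterministic controllers, and likewise for randomized policies and controllers.
\end{lemma}

\begin{proof}
The states are \emph{waiting} (the initial state), \emph{running}, \emph{idle} and \emph{done}. The actions are \emph{accept} and \emph{pass}. Unless stated otherwise, a state moves to itself and pays nothing.

A lottery $\nu$ with atoms $x_1<\dots<x_l$ receives one entry stage followed by $l$ payment stages. At the $i$-th payment stage, \emph{running} pays $x_i-x_{i-1}$, where $x_0=0$. It then moves to \emph{idle} with probability $\nu(x_i)/\nu(\{x_i,\dots,x_l\})$. A process that starts these stages in \emph{running} collects a draw from $\nu$ and ends in \emph{idle}.

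For \textsc{Choose}, lay out the lotteries consecutively. At each entry stage, \emph{waiting} moves to \emph{running} under \emph{accept}. At the last entry stage it does so under both actions. A closing stage sends \emph{idle} to \emph{waiting}.

For \textsc{Exit}, again lay out the lotteries consecutively. At the first entry stage, \emph{waiting} moves to \emph{running} with probability $\theta$. At later entry stages, \emph{idle} moves to \emph{running}. A closing stage sends \emph{idle} to \emph{done}.

The state path records exactly the choices and outcomes of the program. Actions that have no effect carry no further information under a deterministic policy, and they act as private randomness under a randomized one. Finally, divide all rewards by $D$, the maximum of $1$ and all atoms.
\end{proof}

\begin{lemma}[Cyclic machines]\label{lem:machine}
Acceptance is NEXP-hard for some fixed cyclic machine, and EXP-hard for some fixed deterministic cyclic machine.
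\end{lemma}

\begin{proof}
This is the usual simulation by a machine whose head moves in only one direction (compare \cite{nw}). By padding, an NEXP-complete language is accepted by a one-tape nondeterministic Turing machine that halts within $2^n/4$ steps on all sufficiently long inputs. The same holds for EXP with a deterministic machine. We may restrict to such inputs and assume that the head moves at every step. Encode a configuration by attaching the Turing state to the scanned symbol, with $0$ as the blank. Let $x$ encode the initial configuration.

The cyclic machine holds one symbol in its state, initially a blank. At each step it sees the held symbol and the symbol just read, and it may rewrite this pair. It then writes the first symbol and holds the second. The state and tape together form a ring of $N+1$ symbols, which is long enough for the computation. Every adjacent pair is seen once in any $N+1$ consecutive steps.

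When the current pair contains the Turing head and the cell to which it moves, the deterministic simulator performs that move. The nondeterministic simulator may perform any such move or wait. On seeing the accepting Turing state, the simulator enters state $0$, stays there, and writes only zeros. It enters state $0$ in no other way.

An accepting computation is simulated and the tape erased within $(N/4+1)(N+1)+N\le N^2$ steps. States and symbols are numbered within one set $C$. In the deterministic case, unused pairs receive an arbitrary transition.
\end{proof}

A \emph{subset-sum game} has a target $T\ge1$ and $m$ rounds. Round $j$ belongs to the controller or to nature, and its owner selects one of two distinct nonnegative integers $a_{j,0},a_{j,1}$. The game is \emph{winning} if the controller has a strategy that makes the selected numbers sum to $T$ against all moves of nature. Its \emph{bound} is $R=T+\sum_j\max\{a_{j,0},a_{j,1}\}$. The next lemma is known \cite{travers}, and we include its short proof.

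\begin{lemma}[Subset-sum games]\label{lem:game}
Deciding whether a subset-sum game is winning is PSPACE-hard.
\end{lemma}

\begin{proof}
Take a quantified Boolean formula in conjunctive normal form with at most three literals per clause. Assume that every variable occurs and that no variable occurs twice in one clause. Give each clause one digit in base $6$.

Each variable becomes a round, in quantifier order, owned by the controller if it is existential. Each truth value adds $1$ to the digits of the clauses that it satisfies. Then give the controller two further rounds per clause, each adding $0$ or $1$ to that clause's digit. Let every digit of $T$ be $3$.

No digit exceeds $5$, so there are no carries. A digit can be completed to $3$ exactly when its clause is satisfied. Hence the game is winning exactly when the formula is true.
\end{proof}

\begin{lemma}[Hitting a prescribed probability]\label{lem:survive}
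Fix an integer $\Gamma\ge1$. From a subset-sum game one can construct, in polynomial time, rationals $\omega^\star\in[0,1]$ and $\delta>0$ and an MDP with states $\{0,1,2\}$ and two actions, with the following property. The process ends in state $0$ (it \emph{survives}) or in state $2$. Let $\omega^\pi$ be the probability of survival.
\begin{itemize}
\item If the game is winning, some $\pi\in\Pdet$ has $|\omega^\pi-\omega^\star|\le\delta/\Gamma$.
\item Otherwise, every $\pi\in\Pdet$ has $|\omega^\pi-\omega^\star|\ge\delta$.
\end{itemize}
\end{lemma}

\begin{proof}
Put
\[
\eps=\frac{2^{-m-1}}{\Gamma R^3},\qquad
\rho(a)=1-\eps a+\frac{(\eps a)^2}2,\qquad
\omega^\star=\rho(T),\qquad
\delta=\eps^22^{-m-2}.
\]
For $0\le a\le R$, we have $\rho(a)\in[\frac12,1]$ and $|\rho(a)-e^{-\eps a}|\le(\eps a)^3/6$.

The process starts in state $0$, and state $2$ is absorbing. Round $j$ takes two stages. First the process moves from $0$ to a state $x_j\in\{0,1\}$. This state is chosen by the action if the controller owns the round, and by a fair coin otherwise. Then the process moves to $0$ with probability $\rho(a_{j,x_j})$, and to $2$ otherwise.

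On surviving histories, a deterministic policy is precisely a strategy in the game. Let $\Ex$ refer to the play of this strategy against fair coins, with no absorption, and let $Z=\sum_ja_{j,x_j}\le R$. Then $\omega^\pi=\Ex\prod_j\rho(a_{j,x_j})$. Both $\prod_j\rho(a_{j,x_j})$ and $\rho(Z)$ are within $(\eps R)^3/6$ of $e^{-\eps Z}$. Therefore
\begin{equation}\label{eq:surv}
\bigl|\omega^\pi-\Ex\rho(Z)\bigr|\le(\eps R)^3/3\le\delta/\Gamma .
\end{equation}
A winning strategy has $Z=T$ on every play, so \eqref{eq:surv} gives the first claim.

Now suppose that the strategy is not winning. We have
\[
\Ex\rho(Z)-\omega^\star=-\eps(\Ex Z-T)+\frac{\eps^2}2\bigl(\Ex Z^2-T^2\bigr).
\]
Because the strategy is deterministic, $\Ex Z$ is a multiple of $2^{-m}$. If $\Ex Z\ne T$, the right side has absolute value at least $\eps2^{-m}-\eps^2R^2/2\ge\eps2^{-m-1}\ge2\delta$. If $\Ex Z=T$, the right side equals $\frac{\eps^2}2\Ex(Z-T)^2$. Some play of probability at least $2^{-m}$ has $Z\ne T$, so this is also at least $2\delta$. In both cases \eqref{eq:surv} gives $|\omega^\pi-\omega^\star|\ge\delta$.
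\end{proof}

\end{document}
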